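# Counting Cutting Planes: A Sharp Phase Transition in Interpretable Matrix Completion and Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many cutting planes are needed to prove that a choice of $k$ out of $p$ features is optimal in interpretable matrix completion. The one-row case of this problem is sparse regression. For Gaussian features, any number of rows and any observation pattern with $r$ entries per row, we locate a sharp threshold. Above it, two cuts suffice with suitable regularization. Below it, every cutting plane or branch-and-bound proof based on the standard convex reformulation has size exponential in $k$, for every value of the regularization parameter. The threshold is that of ranking the features by marginal correlation. For noiseless sparse regression with $\pm1$ coefficients and $r=2\rho k\log(p/k)$ observations, $0<\rho<1$, we also find the exact exponent: the smallest proof has $\exp\big(\frac k2(\frac1\rho-1)+o(k)\big)$ cuts.

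**Key words:** Matrix Completion, Mixed-Integer Optimization, Cutting Planes, Phase Transitions

## 1. Introduction

Mixed-integer optimization now solves large feature selection problems to provable optimality. One example is the interpretable matrix completion problem of Bertsimas and Li (2018). A matrix $A\in\mathbb R^{n\times m}$ is observed on a set $\Omega$, and $B\in\mathbb R^{m\times p}$ holds $p$ known features of its columns. One seeks the $k$ features that best explain the observed entries:

$$
\min_{|T|=k}\ \min_{U\in\mathbb R^{n\times k}}\ \sum_{(i,l)\in\Omega}\big(A_{il}-(UB_T^\top)_{il}\big)^2+\frac1\gamma\|U\|^2. \tag{1}
$$

For $n=1$ this is sparse ridge regression, as studied by Bertsimas and Van Parys (2020).

Both papers eliminate the continuous variables and minimize the resulting convex function of binary variables by cutting planes. The running time depends on the cost of a cut and on the number of cuts. Bertsimas and Li reduce the cost by sampling. The number of cuts enters their guarantee as an unspecified quantity, and they observe that it falls as the rows get longer.

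Bertsimas and Van Parys report an abrupt version of this effect. In their experiments the method becomes fast at about the sample size at which its answer becomes correct, and this happens before the Lasso succeeds. If this coincidence persisted in high dimensions, exact methods would be efficient in a regime where no polynomial-time method is known. We show that it does not persist, and we determine what happens instead.

Our contributions are the following.

1. We reduce the size of an optimality proof to a covering problem that does not involve $\gamma$. This gives an exponential lower bound for arbitrary data, provided enough of the candidate features are noise.
2. In a Gaussian model with noise variance $\sigma^2$, we prove that the number of cuts jumps from two to $e^{\Omega(k)}$ at
$$
n\left[\frac r{k+\sigma^2}-\log\Big(1+\frac r{k+\sigma^2}\Big)\right]=2\log\frac pk .
$$
3. For noiseless sparse regression, we determine the exact exponential growth rate of the number of cuts below the threshold.
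4. We show that one dominant coefficient keeps the number of cuts exponential up to a sample size linear in $p$, long after $\ell_1$-minimization recovers the solution.

Section 2 defines the quantity we count and removes $\gamma$ from it. Section 3 states the main results, and Section 4 concludes. The longer proofs are in the appendices.

### Literature

The convex function behind (1) is the Boolean, or perspective, relaxation of Pilanci et al. (2015), who study when it is exact without branching. It also underlies the branch-and-bound solvers of Hazimeh et al. (2022) and Liu et al. (2026). An inexact relaxation does not by itself imply that many cuts or nodes are needed.

Exponential lower bounds are known for outer approximation on a constructed example (Hijazi et al. 2014) and for branch-and-bound with general disjunctions on certain polytopes (Dadush and Tiwari 2020, Dey et al. 2023). We borrow their strategy of showing that one convex piece can dispose of only a few integer points. Xu et al. (2026) study tree sizes for quadratic problems with indicators on sparse graphs. We are not aware of an earlier sharp threshold or exact exponent for the size of such proofs in a statistical model.

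For one noiseless row, the sample size $2k\log(p/k)$ is the asymptotic threshold of $\ell_1$-minimization (Donoho and Tanner 2009). Marginal correlation is analyzed by Fletcher et al. (2009). Evidence that *finding* the support is hard at smaller sample sizes comes from the overlap gap property (Gamarnik and Zadik 2022) and from low-degree polynomials (Bandeira et al. 2022). Those results do not apply to cutting planes or to branch-and-bound.

Our proof of the exact exponent uses three known tools: a truncated second moment, as in Reeves et al. (2019); the amplification of a weak second moment bound by concentration, due to Frieze (1990); and the high-moment method of Janson et al. (2004).

## 2. Optimality Proofs for Interpretable Matrix Completion

In this section we define the size of the shortest optimality proof. We then derive a consequence of a short proof that holds for every $\gamma$.

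### 2.1. The Binary Convex Formulation and Its Cut Number

Matrix norms are Frobenius norms unless marked otherwise. Let $\mathcal M$ be the space of $n\times m$ matrices that vanish outside $\Omega$, and let $\bar A\in\mathcal M$ agree with $A$ on $\Omega$. We assume $\bar A\neq0$. Let $b_j$ be the $j$th column of $B$. For $s\in[0,1]^p$, define a positive definite operator $K(s)$ on $\mathcal M$ by

$$
\langle\Lambda,K(s)\Lambda\rangle=\|\Lambda\|^2+\gamma\sum_js_j\|\Lambda b_j\|^2 .
$$

We identify a set of features with its indicator vector. Up to normalization, Theorem 1 of Bertsimas and Li (2018) rewrites (1) as the minimization over $k$-sets of

$$
c(s)=\langle\bar A,K(s)^{-1}\bar A\rangle=\max_{\Lambda\in\mathcal M}\Big\{2\langle\Lambda,\bar A\rangle-\|\Lambda\|^2-\gamma\sum_js_j\|\Lambda b_j\|^2\Big\}. \tag{2}
$$

A *cut* is an affine function that lies below $c$ on $[0,1]^p$. Every $\Lambda$ in (2) gives a cut, and $\Lambda=K(s)^{-1}\bar A$ gives the tangent at $s$. The algorithm CutPlanes adds the tangent at its current $k$-set and moves to a $k$-set minimizing the maximum of its cuts. It stops when this minimum equals the value of $c$ at the new set.

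**Definition 1.** The *cut number* $N_\gamma(T^*)$ of a $k$-set $T^*$ is the least number of convex subsets of $[0,1]^p$ that together contain all $k$-sets and on each of which $c\ge c(T^*)$. It is infinite if $T^*$ is not optimal.

**Proposition 1.** *The least number of cuts whose maximum is at least $c(T^*)$ on every $k$-set is $N_\gamma(T^*)$, and it is attained by tangents. Every branch-and-bound tree that proves $T^*$ optimal by bounding $c$ over convex regions has at least $N_\gamma(T^*)$ leaves, whatever disjunctions it uses.*

*Proof.* The region where a given cut is at least $c(T^*)$ is convex, and so is the region of a leaf. This gives both lower bounds. Conversely, take one set of a cover, and let $s^\circ$ minimize $c$ over the convex hull of the $k$-sets it contains. By first-order optimality, the tangent at $s^\circ$ is at least $c(s^\circ)\ge c(T^*)$ on those $k$-sets. ∎

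A lower bound on $N_\gamma$ therefore holds for every warm start, every cut selection rule and every method of solving the master problems.

### 2.2. Removing the Regularization Parameter

Define the *marginal scores*

$$
w_j=\frac{\|\bar Ab_j\|^2}{\|\bar A\|^2},\qquad w(T)=\sum_{j\in T}w_j .
$$

They are proportional to the entries of $-\nabla c(0)$. *Marginal screening* selects the $k$ largest scores.

**Theorem 1.** *Scale $A$ so that $\|\bar A\|=1$, and suppose $N=N_\gamma(T^*)<\infty$. There are $\Lambda_1,\dots,\Lambda_N\in\mathcal M$ with $\langle\Lambda_t,\bar A\rangle=1$ such that every $k$-set $T$ satisfies, for some $t$,*

$$
\sum_{j\in T}\|\Lambda_tb_j\|^2\le w(T^*). \tag{3}
$$

*Proof.* Take one set of an optimal cover, with $s^\circ$ as above. Put $\Lambda=K(s^\circ)^{-1}\bar A/c(s^\circ)$, so that $\langle\Lambda,\bar A\rangle=1$. The partial derivatives of $c$ at $s^\circ$ are $-\gamma c(s^\circ)^2\|\Lambda b_j\|^2$. First-order optimality therefore gives, for each $k$-set $T$ in this piece,

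$$
\langle\Lambda,K(T)\Lambda\rangle\le\langle\Lambda,K(s^\circ)\Lambda\rangle=\frac1{c(s^\circ)}\le\frac1{c(T^*)}\le\langle\bar A,K(T^*)\bar A\rangle=1+\gamma w(T^*).
$$

The last inequality is Cauchy–Schwarz. Since $\|\Lambda\|\ge1$, the left side is at least $1+\gamma\sum_{j\in T}\|\Lambda b_j\|^2$. ∎

## 3. The Number of Cutting Planes

We first give a lower bound for arbitrary data and then show that it is sharp in a Gaussian model. Throughout,

$$
H(\tau)=\tau-1-\log\tau .
$$

### 3.1. A Lower Bound for Arbitrary Data

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $C_\varepsilon,c_\varepsilon>0$ with the following property. Fix $A$ and $\Omega$ with at most $r$ observed entries per row, and let $d=\operatorname{rank}\bar A$. Suppose $q$ of the features are independent $N(0,I_m)$ vectors, and the others are arbitrary. Let $\tau\ge1$ satisfy*

$$
q\,e^{-dH(\tau)/2}\ge C_\varepsilon\,\tau\sqrt d\,(r+k+\log n).
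$$

*Then, with probability at least $1-2e^{-r}$,*

$$
N_\gamma(T^*)\ge e^{c_\varepsilon k}\quad\text{for all }\gamma>0\text{ and all $k$-sets }T^*\text{ with }w(T^*)\le(1-\varepsilon)\tau k .
$$

Thus a set of features has a short optimality proof only if its members already compete with the best noise features one at a time. How well they fit jointly plays no role. The proof is in Appendix A.

### 3.2. Main Theoretical Results

We use a Gaussian version of the synthetic model of Bertsimas and Li:

$$
A=UB_S^\top+\sigma E .
$$

Here $S$ is the true $k$-set, $B$ and $E$ have independent standard Gaussian entries, and $U$ has independent uniform signs. The set $\Omega$ is any fixed pattern with exactly $r$ entries in each row. We let $p\to\infty$ and assume, for a fixed $\delta>0$,

$$
\log^2p\ll k\le p^{1-\delta},\qquad r\ge k,\qquad\sigma^2=O(k). \tag{4}
$$

There is no restriction on $n$ or $m$. Write

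$$
L=\log(p/k),\qquad\vartheta=\frac r{k+\sigma^2}.
$$

"With high probability" means with probability tending to one.

**Theorem 3.** *Assume (4).*

*(a) If $\liminf nH(1+\vartheta)/(2L)>1$, the following holds with high probability. For all sufficiently small $\gamma$ and every starting point, CutPlanes stops after at most two cuts, at a set $T^*$ with $|T^*\setminus S|=o(k)$.*

*(b) If $\limsup nH(1+\vartheta)/(2L)<1$, there is $c_0>0$ such that, with high probability, $N_\gamma(T^*)\ge e^{c_0k}$ for all $\gamma>0$ and all $k$-sets $T^*$ with $|T^*\setminus S|\le c_0k$.*

The proof is in Appendix B. The set in part (a) is the output of marginal screening. Part (b) says that no choice of $\gamma$ improves on its threshold: below it, an exact method either returns a substantially wrong set or needs exponentially many cuts.

The theorem also quantifies the benefit of having many rows. For $n=o(L)$ the threshold is $nr\sim2(k+\sigma^2)L$ observed entries. Without noise $\vartheta\ge1$, so $n\ge6.6L$ rows always put the problem in the easy phase.

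Accuracy arrives much earlier. If $\sigma=0$ and $r\ge k+1$, then almost surely $S$ is the only $k$-set that fits even one row, so it solves (1) for all large $\gamma$. For one row, the thresholds for accuracy and for speed thus differ by the unbounded factor $2L$. The next theorem gives the price of a proof when the sample size is a fixed fraction of the second threshold.

**Theorem 4.** *Assume (4), with $n=1$, $\sigma=0$ and $r/(2kL)\to\rho\in(0,1)$. Then*

$$
\frac1k\,\min_{\gamma>0}\log N_\gamma(S)\ \longrightarrow\ \frac12\Big(\frac1\rho-1\Big)\qquad\text{in probability.}
$$

*The same limit holds for $\frac1k\log N_\gamma(S)$ along any sequence $\gamma\to\infty$. The lower bound remains valid for every noise level and every fixed nonzero coefficient vector supported on $S$.*

Equivalently, the shortest proof has

$$
\exp\Big(\frac{k^2\log(p/k)}r-\frac k2+o(k)\Big)
$$

cuts. This is far fewer than the $\binom pk=e^{(1+o(1))kL}$ feasible sets. The exponent also vanishes continuously at the threshold, which may be why experiments with small $k$ see the transition early. The proof is in Appendix C.

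### 3.3. Unequal Coefficients and Big-$M$ Constraints

The threshold of $\ell_1$-minimization does not depend on the sizes of the coefficients. The cut number does.

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. Let $n=1$, $\sigma=0$, $k\to\infty$ and $k\le r\le c_0p$. Suppose one true coefficient is at least $r$ and the others are $\pm1$. Then, with high probability, $N_\gamma(S)\ge e^{c_0k}$ for all $\gamma>0$.*

On these instances $\ell_1$-minimization needs only $O(k\log(p/k))$ observations. The proof is in Appendix D.

Regression solvers often add bounds on the coefficients (Bertsimas et al. 2016, Hazimeh et al. 2022). For $n=1$, let $y\in\mathbb R^r$ be the observed entries, and let $X\in\mathbb R^{r\times p}$ be the corresponding rows of $B$. These solvers replace $c$ by

$$
c_M(s)=\min_\beta\Big\{\|y-X\beta\|^2+\frac1\gamma\sum_j\frac{\beta_j^2}{s_j}\ :\ |\beta_j|\le Ms_j\Big\},
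$$

with $0/0=0$. Even the tightest valid $M$ does not lower the threshold.

**Proposition 2.** *In the setting of Theorem 3(b) with $n=1$, there is $c_0>0$ such that the following holds with high probability. For all $M\in(0,\infty)$ and $\gamma\in(0,\infty]$ with $c_M(S)>0$, the cut number of $S$ for the function $c_M$ is at least $e^{c_0k}$.*

The proof is in Appendix E.

## 4. Conclusions

In the Gaussian model, cutting planes for interpretable matrix completion have a sharp phase transition, located where marginal screening starts to work. For noiseless sparse regression we have also found the exact exponent below the transition.

The lower bounds concern proofs of optimality based on $c$ or $c_M$. They do not cover stronger convexifications, or sampled cuts that need not be valid. The upper bound in Theorem 4 counts cuts that may be tangent at fractional points. It does not bound the iterations of CutPlanes or the time spent on master problems. The exact exponent with noise or with several rows remains open.

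## Appendix A. Proof of Theorem 2

We first show that one matrix $\Lambda$ can be small on only an exponentially small fraction of subsets.

**Lemma 1.** *Let $b_1,\dots,b_Q$ be independent copies of a vector $b\in\mathbb R^m$ with $\mathbb E\,bb^\top\succ0$ and $\mathbb E(a^\top b)^4\le6(\mathbb E(a^\top b)^2)^2$ for all $a$. Suppose $Q\ge C'_\varepsilon(r+\log n)$. With probability at least $1-e^{-r}$, for all nonzero $\Lambda\in\mathcal M$ and all $\ell\le Q$, at most a fraction $e^{-c_\varepsilon\ell}$ of the $\ell$-subsets $J$ satisfy*

$$
\sum_{j\in J}\|\Lambda b_j\|^2\le(1-\varepsilon)\,\ell\,\mathbb E\|\Lambda b\|^2 .
$$

*Proof.* Let $\kappa=5/\varepsilon$ and $Y_a=(a^\top b)^2/\mathbb E(a^\top b)^2$. Since $(Y-\kappa)_+\le Y^2/(4\kappa)$, we have $\mathbb E\min(Y_a,\kappa)\ge1-\varepsilon/3$.

As $a$ ranges over vectors supported on the observed positions of one row, the sets $\{Y_a>t\}$ form a class of VC dimension $O(r)$. Apply the uniform law of large numbers for VC classes (Boucheron et al. 2013) and a union bound over rows. With probability at least $1-e^{-r}$, all these sets have empirical measure within $C\sqrt{(r+\log n)/Q}$ of their probability. Integrating over $t\in[0,\kappa]$ shows that the empirical mean of $\min(Y_a,\kappa)$ is at least $1-2\varepsilon/3$ for all such $a$.

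The variable $\|\Lambda b\|^2/\mathbb E\|\Lambda b\|^2$ is a convex combination of the $Y_a$ over the nonzero rows $a$ of $\Lambda$. By concavity, its truncation at $\kappa$ also has empirical mean at least $1-2\varepsilon/3$. Hoeffding's inequality for sampling without replacement gives the claim with $c_\varepsilon=2\varepsilon^2/(9\kappa^2)$. ∎

We apply this to the noise features that happen to align with the data.

**Lemma 2.** *Let $\Pi$ be an orthogonal projector of rank $d$, let $b\sim N(0,I_m)$, and let $\tau\ge1$. The event $\mathcal E=\{\tau d\le\|\Pi b\|^2\le2\tau d\}$ has probability at least $c_1e^{-dH(\tau)/2}/(\tau\sqrt d)$, where $c_1>0$ is absolute. Conditionally on $\mathcal E$, the vector $b$ satisfies the moment assumptions of Lemma 1, and*

$$
\mathbb E\big[\|\Lambda b\|^2\mid\mathcal E\big]\ge\tau\|\Lambda\Pi\|^2+\|\Lambda(I-\Pi)\|^2 .
$$

*Proof.* By Stirling's formula, the $\chi^2_d$ density at $td$ is at least a constant times $e^{-dH(t)/2}/(t\sqrt d)$. Integrate over $[\tau d,\tau d+1]$ and use $H'\le1$.

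Given $\mathcal E$, the vector $\Pi b$ is rotation invariant in the range of $\Pi$, with covariance $\tau'\Pi$ for some $\tau'\ge\tau$. This gives the displayed inequality. Moreover,

$$
\mathbb E\big[(a^\top\Pi b)^4\mid\mathcal E\big]=\frac{3\|\Pi a\|^4\,\mathbb E[\|\Pi b\|^4\mid\mathcal E]}{d(d+2)}\le6\tau'^2\|\Pi a\|^4 .
$$

Adding the independent Gaussian $a^\top(I-\Pi)b$ preserves the fourth moment bound. ∎

To prove Theorem 2, scale so that $\|\bar A\|=1$, and let $\Pi$ project onto the row space of $\bar A$. Let $V$ be the set of noise features that satisfy $\mathcal E$. If $C_\varepsilon$ is large enough, Lemma 2 and a Chernoff bound give $|V|\ge k+C'_\varepsilon(r+\log n)$ with probability at least $1-e^{-r}$. Given $V$, its members are independent draws from the conditional law, so Lemma 1 applies.

Each matrix of Theorem 1 has $\|\Lambda_t\Pi\|\ge\langle\Lambda_t\Pi,\bar A\rangle=1$, and so $\mathbb E[\|\Lambda_tb\|^2\mid\mathcal E]\ge\tau$. If $w(T^*)\le(1-\varepsilon)\tau k$, then (3) holds for at most a fraction $e^{-c_\varepsilon k}$ of the $k$-subsets of $V$. All these subsets must be covered, so $N\ge e^{c_\varepsilon k}$. ∎

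## Appendix B. Proof of Theorem 3

Put $v=k+\sigma^2$. By (4), $\vartheta\ge\vartheta_0$ for a constant $\vartheta_0>0$. We use twice the fact that

$$
\frac{d\log H(\tau)}{d\log\tau}=\frac{\tau-1}{H(\tau)}\quad\text{is bounded for }\tau\ge1+\vartheta_0/2. \tag{5}
$$

**Scores of noise features.** Let $G=\bar A\bar A^\top/(rv)$. Given $U$, the columns of $A$ are independent $N(0,UU^\top+\sigma^2I)$ vectors. Hence $G_{ii}\sim\chi^2_r/r$, and $\mathbb EG_{ii'}^2\le k/v^2+2/r\le3/k$ for $i\ne i'$. It follows that $\mathbb E\|G-I\|^2\le3n^2/k$ and $\mathbb E|\operatorname{tr}G/n-1|\le\sqrt{2/r}$. Therefore

$$
\|\bar A\|^2=(1+o_P(1))\,nrv,\qquad\|\bar A\|_{\rm op}^2\le rv\big(1+O_P(n/\sqrt k)\big). \tag{6}
$$

Let $n_*=\|\bar A\|^2/\|\bar A\|^2_{\rm op}$, and fix a sequence $n_1$ with $L\ll n_1\ll\sqrt k$. By (6), $n_*\ge(1-o_P(1))\min(n,n_1)$.

For $j\notin S$ and given $A$, the score $w_j$ is a weighted sum of independent $\chi^2_1$ variables. The weights sum to one and are at most $1/n_*$. By convexity, $\mathbb E[e^{\theta w_j}\mid A]\le(1-2\theta/n_*)^{-n_*/2}$ for $0\le\theta<n_*/2$. Optimizing over $\theta$ gives

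$$
\mathbb P(w_j\ge\tau\mid A)\le e^{-n_*H(\tau)/2}\qquad(\tau\ge1). \tag{7}
$$

**Part (a).** Take $\tau=(1-\varepsilon)(1+\vartheta)$ for a small fixed $\varepsilon$. By (5), there is $\varepsilon'>0$ such that $n_*H(\tau)/2\ge(1+\varepsilon')L$ with high probability. By (7), only $o_P(k)$ noise features have score at least $\tau$.

Now fix $j\in S$. Let $u$ be its column of $U$, and let $\bar A'$ be the masked matrix with its contribution removed. Then $\bar A'$ is independent of $b_j$ and satisfies (6). We have

$$
\bar Ab_j=ru+\bar A'b_j+e,\qquad\mathbb E\|e\|^2=2nr .
$$

Given $U$ and $\bar A'$, the variable $\|ru+\bar A'b_j\|^2$ has mean

$$
\mu=nr^2+\|\bar A'\|^2=(1+o_P(1))\,nrv(1+\vartheta)
$$

and variance at most $4\|\bar A'\|_{\rm op}^2\,\mu$. Since $n\vartheta\ge L\to\infty$, this variance is $o_P(\mu^2)$. Thus $w_j=(1+o_P(1))(1+\vartheta)$. All but $o_P(k)$ true features therefore have score above $\tau$, and the set $T^*$ of the $k$ largest scores satisfies $|T^*\setminus S|=o_P(k)$.

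The scores are almost surely distinct. As $\gamma\to0$, we have $\nabla c(s)=-\gamma\|\bar A\|^2w+O(\gamma^2)$ uniformly on $[0,1]^p$. So for small $\gamma$, every tangent has $T^*$ as its unique minimizer among $k$-sets. The first master problem returns $T^*$. The second returns $T^*$ with value $c(T^*)$, and the algorithm stops.

**Part (b).** Suppose $nH(1+\vartheta)\le2(1-2\delta_1)L$ with $\delta_1>0$. Then $n$ and $\vartheta$ are $O(L)$, and $r=O(kL)$. Define $\tau>1$ by $nH(\tau)=2(1-\delta_1)L$. Then $\tau=O(L)$ and $L/n=O(\tau)$. By (5), $1+\vartheta\le(1-3\varepsilon)\tau$ for a fixed $\varepsilon>0$. The hypothesis of Theorem 2 holds with $q=p-k$, because $d\le n$ and

$$
(p-k)e^{-nH(\tau)/2}\ge\tfrac12k\,p^{\delta\delta_1}.
$$

It remains to bound $w(T^*)$. Consider one row, with observed entries $y$, coefficients $\beta$, and true features $X_S\in\mathbb R^{r\times k}$. Put $x=X_S\beta/\|\beta\|\sim N(0,I_r)$. The restriction of $X_S$ to $\beta^\perp$ is independent of $(x,y)$, so

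$$
\frac{\|X_S^\top y\|^2}{\|y\|^2}=\frac{(x^\top y)^2}{\|y\|^2}+\chi^2_{k-1}. \tag{8}
$$

With high probability, every row has $x^\top y=(1+o(1))\sqrt k\,r$, $\|y\|^2=(1+o(1))rv$ and $\chi^2_{k-1}=(1+o(1))k$. Since $w(S)$ is a weighted average of (8) over the rows,

$$
w(S)=(1+o(1))(1+\vartheta)k\le(1-2\varepsilon)\tau k .
$$

By (7), with high probability every noise score is $O(1+(\log p)/n)=O(\tau)$. Hence $w(T^*)\le(1-\varepsilon)\tau k$ whenever $|T^*\setminus S|\le c_0k$ and $c_0$ is small. Theorem 2 completes the proof. ∎

## Appendix C. Proof of Theorem 4

We use the regression notation of Section 3.3. Write $x_j$ for the columns of $X$, $\beta$ for the true coefficients, and $\hat y=y/\|y\|$. Define $\lambda_*>0$ by

$$
\rho\,\big(1+\log(1+\lambda_*)\big)=1 .
$$

We must show that the cut number is $(1+\lambda_*)^{k/2}e^{o(k)}$.

### C.1. Upper Bound

The cuts will be random perturbations of one dual vector. Fix $\lambda>\lambda_*$. Choose $\varepsilon\in(0,1/4)$ so that $\rho'=(1-2\varepsilon)\rho$ satisfies $\rho'(1+\log(1+\lambda))\ge1+\varepsilon$. For $1\le\ell\le k$ define $\lambda_\ell$ by

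$$
1+\lambda_\ell=(1+\lambda)(k/\ell)^{1/(\rho'L)} .
$$

By (4), the $\lambda_\ell$ are bounded. Also $(1+\lambda_\ell)^{\ell/2}\le(1+\lambda)^{k/2}e^{o(k)}$.

Let $\alpha_0=X_S(X_S^\top X_S)^{-1}\beta$. Let $\mathcal H$ be the orthogonal complement of the range of $X_S$, with projector $P$. With high probability, $\|\alpha_0\|^2\le(1+o(1))k/r$ and $\max_j\|x_j\|^2\le(1+o(1))r$. For a set $J$ of $\ell$ noise features, put

$$
\xi=X_J^\top\alpha_0,\qquad G=PX_J/\sqrt r,
$$

$$
\Phi_J=\min_{z\in\mathcal H}\Big\{\|\xi+G^\top z\|^2+\frac{\|z\|^2}{\lambda_\ell}\Big\}=\xi^\top(I+\lambda_\ell G^\top G)^{-1}\xi .
$$

**Step 1: with high probability, $\Phi_J\le(1-\varepsilon)|J|$ whenever $1\le|J|\le k$.**

Given $X_S$, the vector $\xi$ is independent of $G^\top G$, whose law is rotation invariant. So $\Phi_J$ has the law of $\|\xi\|^2[(I+\lambda_\ell G^\top G)^{-1}]_{11}$. The reciprocal of this matrix entry is

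$$
\min_{u:\,u_1=1}\big\{\|u\|^2+\lambda_\ell\|Gu\|^2\big\}\ \ge\ 1+\lambda_\ell\,\chi^2_{r'}/r,\qquad r'=r-k-\ell+1 .
$$

Here $\chi^2_{r'}/r$ is the squared distance from the first column of $G$ to the span of the others. Also $\|\xi\|^2=\|\alpha_0\|^2\chi^2_\ell$. Thus

$$
\mathbb P\big(\Phi_J>(1-\varepsilon)\ell\big)\le\mathbb P\Big(\chi^2_\ell\ge(1-\varepsilon-o(1))\tfrac\ell k\,(r+\lambda_\ell\chi^2_{r'})\Big),
$$

with independent chi-squared variables. Apply the exponential Markov inequality with parameter $(1-1/L)/2$. For some $f=(1-\varepsilon-o(1))\ell/k$, the probability is at most

$$
L^{\ell/2}e^{-fr/2}(1+f\lambda_\ell)^{-r'/2}\le e^{-\rho'\ell L(1+\log(1+\lambda_\ell))}\le e^{-(1+\varepsilon)\ell L-\ell\log(k/\ell)} .
$$

The first inequality uses $\log(1+f\lambda_\ell)\ge f\log(1+\lambda_\ell)$. There are at most $e^{\ell(1+L+\log(k/\ell))}$ sets of size $\ell$, so a union bound finishes the step.

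**Step 2: a random vector handles a given $J$ with probability at least $(1+\lambda)^{-k/2}e^{-o(k)}$.**

Fix data satisfying Step 1 and the norm bounds above. Draw $\ell$ uniformly from $\{1,\dots,k\}$, and draw $v$ uniformly from the multiples of $\varepsilon/4$ in $(0,1]$. Then draw $z\sim N(0,(1+\lambda_\ell)vI_{\mathcal H})$ and set $\alpha=\alpha_0+z/\sqrt r$. Always $X_S^\top\alpha=\beta$ and $y^\top\alpha=k$. We bound from below the probability that

$$
\|X_J^\top\alpha\|^2=\|\xi+G^\top z\|^2\le(1-\varepsilon/4)|J| . \tag{9}
$$

Let $z_0$ attain $\Phi_J$. It lies in the range of $G$, and (9) depends only on the projection of $z$ onto that range. At the cost of a factor $O(k/\varepsilon)$, assume that $\ell=|J|$ and that $v$ is the smallest grid value above $\|z_0\|^2/(\lambda_\ell\ell)$.

Consider the alternative law $z=z_0+\sqrt v\,g$, where $g$ is standard Gaussian on the $\ell$-dimensional range of $G$. Under this law, the left side of (9) has mean

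$$
\|\xi+G^\top z_0\|^2+v\|G\|^2\le(1-3\varepsilon/4+o(1))\ell .
$$

By Markov's inequality, (9) then has probability at least $\varepsilon/3$. Since $\|z_0\|^2\le\lambda_\ell v\ell$, the log-likelihood ratio of the alternative law to the actual one is at most

$$
\frac\ell2\log(1+\lambda_\ell)+\frac{\lambda_\ell(\ell-\|g\|^2)}{2(1+\lambda_\ell)}+\frac{z_0^\top g}{(1+\lambda_\ell)\sqrt v}.
$$

The sum of the last two terms has mean zero and variance at most $\ell$. It is below $k^{2/3}$ with probability $1-o(1)$. Changing measure gives the claimed bound.

The bound survives the extra requirement $\|\alpha\|^2\le C$ for a large constant $C$. Indeed, this requirement fails with probability at most $e^{-r}$, and $r\gg k$.

**Step 3: covering.**

There are at most $p^k$ sets $J$. Taking independent draws, we obtain a family of $(1+\lambda)^{k/2}e^{o(k)}$ vectors with $\|\alpha\|^2\le C$ such that each $J$ satisfies (9) for one of them.

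Let $\gamma\ge4C/\varepsilon$. For $T\ne S$, take the vector $\alpha$ that handles $J=T\setminus S$. The cut given by $\alpha/\gamma$ in (2) has, at $T$, the value

$$
\frac1\gamma\Big(2k-\frac{\|\alpha\|^2}\gamma-|T\cap S|-\|X_J^\top\alpha\|^2\Big)\ge\frac k\gamma\ge c(S).
$$

The last inequality follows by using $\beta$ in (1). The tangent at $S$ handles $S$ itself. Thus $N_\gamma(S)\le(1+\lambda)^{k/2}e^{o(k)}$ for all $\gamma\ge4C/\varepsilon$.

### C.2. Lower Bound

Here $\beta$ and $\sigma$ are arbitrary. By (8), with high probability

$$
w(S)\le\|x\|^2+\chi^2_{k-1}=(1+o(1))r .
$$

Condition on $y$ and rotate so that $\hat y=e_1$. From now on $X$ denotes the standard Gaussian matrix of the $q=p-k$ noise features, and $T$ ranges over its $k$-subsets. Normalizing the vectors of Theorem 1, we obtain $N_\gamma(S)$ unit vectors $\alpha$ such that each $T$ satisfies

$$
\|X_T^\top\alpha\|\le(1+o(1))\sqrt r\,|\alpha_1| \tag{10}
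$$

for one of them. We will weight the sets $T$ so that no unit vector covers much of the total weight.

Fix $0<\lambda'<\lambda<\lambda_*$, and put

$$
\omega^2=\frac1{1+\lambda},\qquad a^2=1+\lambda\omega^2,\qquad u=\frac{(1,\dots,1)}{\sqrt k}.
$$

Let $\nu$ be the law of an $r\times k$ matrix with independent Gaussian rows of covariance $I-(1-\omega^2)uu^\top$. Its first row has mean $a\sqrt r\,u$, and the other rows have mean zero. For $I\subseteq\{1,\dots,k\}$, let $D_I$ be the density of the columns in $I$ under $\nu$, relative to the standard Gaussian law.

**Step 1: truncation.**

Let $|I|=j=fk$ and $\zeta=1-\omega^2$. Then $D_I$ is the likelihood ratio of $N(a\sqrt{fr}\,e_1,(1-f\zeta)I_r)$ to $N(0,I_r)$, evaluated at the sum of the columns divided by $\sqrt j$. For $\theta>0$, a Gaussian integral gives

$$
\frac1\theta\log\mathbb E_\nu D_I^\theta=\frac r2\Big[\frac{(1+\theta)a^2f}{1+\theta f\zeta}-\log(1-f\zeta)-\frac{\log(1+\theta f\zeta)}\theta\Big].
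$$

Drop the first denominator. The bracket is then convex in $f$ and vanishes at $f=0$, so the right side is at most

$$
\frac{fr}2\Big[(1+\theta)a^2-\log\omega^2-\frac{\log(1+\theta\zeta)}\theta\Big].
$$

As $\theta\to0$, this bracket tends to $1+\log(1+\lambda)<1/\rho$. Since $fr/2=(\rho+o(1))jL$, there are fixed $\theta,\varepsilon>0$ such that $\mathbb E_\nu D_I^\theta\le e^{\theta(1-2\varepsilon)jL}$ for all $I$.

Let $\mathcal G$ be the event that

$$
D_I\le e^{(1-\varepsilon)|I|L+k/L}\qquad\text{for all }I. \tag{11}
$$

Markov's inequality gives $\nu(\mathcal G^c)\le e^{-\theta k/L}(1+e^{-\theta\varepsilon L})^k=o(1)$. Give the set $T$ the weight

$$
F_T=(D_{\{1,\dots,k\}}\mathbf 1_{\mathcal G})(X_T),
$$

which does not depend on the order of the columns. Let $Z$ be the average of $F_T$ over all $T$. Then $\mathbb EZ=\nu(\mathcal G)=1-o(1)$.

**Step 2: total weight.**

Given any $j$ columns of $X_T$, the conditional mean of $F_T$ is at most the right side of (11) with $|I|=j$. A uniformly random $T$ meets a given set of at most $tk$ features in $j$ elements with probability at most

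$$
\binom kj(tk/q)^j\le\binom kj(2te^{-L})^j. \tag{12}
$$

Taking $t=1$ gives $\mathbb EZ^2\le e^{k/L}(1+2e^{-\varepsilon L})^k=e^{o(k)}$. By the Paley–Zygmund inequality,

$$
\mathbb P(Z\ge1/2)\ge e^{-o(k)}. \tag{13}
$$

**Step 3: one fixed vector.**

For a small $\eta>0$, say that a unit vector $\alpha$ *removes* $T$ if

$$
\|X_T^\top\alpha\|\le R:=(1+\eta)\sqrt r\,|\alpha_1|+\eta\sqrt k .
$$

We claim that, for $\eta$ small enough and $p$ large,

$$
\nu(\alpha\text{ removes }T\mid\text{the columns in }I)\le(1+\lambda')^{-k/2} \tag{14}
$$

for all unit $\alpha$, all $|I|\le k/\sqrt L$, and all values of the columns in $I$.

Under $\nu$, the vector $h=X_T^\top\alpha$ has mean $\mu u$, where $\mu=a\sqrt r\,\alpha_1$, and covariance $I-\zeta uu^\top$. It is independent of the projections of the columns onto $\alpha^\perp$. So we only need to condition on $h_I$, and we may assume $\|h_I\|\le R$.

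There remain $k'=(1-o(1))k$ coordinates. Conditioning affects only their normalized sum, whose covariance with the normalized sum of $h_I$ is $-\zeta\sqrt{f(1-f)}=o(1)$. Hence their squared norm has the conditional law of

$$
(\mu'+\omega'g_1)^2+g_2^2+\dots+g_{k'}^2,\qquad\mu'=(1+o(1))\mu+o(R),\quad\omega'=\omega+o(1), \tag{15}
$$

where $g$ is standard Gaussian.

If $\sqrt r|\alpha_1|\le\sqrt{\eta k}$, then $R^2\le9\eta k$. The probability in (14) is at most $\mathbb P(\chi^2_{k'-1}\le9\eta k)\le(C\eta)^{k/3}$, which suffices for small $\eta$.

Otherwise $|\mu'|/R\ge a/(1+2\sqrt\eta)-o(1)>1$. If (15) is at most $R^2$, then $g_1$ has sign opposite to $\mu'$, and

$$
g_2^2+\dots+g_{k'}^2\le R^2-(\mu'+\omega'g_1)^2\le\frac{\omega'^2R^2}{\mu'^2-R^2}\,g_1^2 .
$$

The last inequality follows by completing the square. Thus $g$ lies in a circular cone. A cone of half-angle $\varphi\le\pi/2$ in $\mathbb R^{k'}$ has Gaussian measure at most $(\sin\varphi)^{k'-1}$. The probability is therefore at most

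$$
\Big(1+\frac{\mu'^2/R^2-1}{\omega'^2}\Big)^{-(k'-1)/2}.
$$

Since $(a^2-1)/\omega^2=\lambda>\lambda'$, this proves (14) for small $\eta$.

**Step 4: all vectors in a net.**

Let $Z_\alpha$ be the average over $T$ of $F_T\mathbf 1\{\alpha\text{ removes }T\}$, and let $t=\lceil L^3\rceil$. Expand $\mathbb EZ_\alpha^t$ using $t$ independent random sets. Integrate out the new columns of the last set, then those of the preceding set, and so on. By (11), (12) and (14),

$$
(\mathbb EZ_\alpha^t)^{1/t}\le e^{k/L}\Big[(1+\lambda')^{-k/2}(1+2te^{-\varepsilon L})^k+2^k(2te^{-\varepsilon L})^{k/\sqrt L}\Big]=(1+\lambda')^{-k/2}e^{o(k)}.
$$

The two terms account for overlaps of size at most $k/\sqrt L$ and for larger overlaps. By Markov's inequality, $Z_\alpha$ exceeds this bound by a factor $e^{k/\sqrt L}$ with probability at most $e^{-kL^{5/2}}$.

Let $\mathcal N$ be a $p^{-2}$-net of the unit sphere, of size at most $(3p^2)^r=e^{O(kL^2)}$. With probability at least $1-e^{-kL^2}$, every $\alpha\in\mathcal N$ has $Z_\alpha\le(1+\lambda')^{-k/2}e^{o(k)}$.

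If a family of vectors removes every $T$, its values $Z_\alpha$ sum to at least $Z$. Together with (13), this gives a set $\mathcal A$ of matrices, of Gaussian measure $e^{-o(k)}$, on which at least $(1+\lambda')^{k/2}e^{-o(k)}$ net vectors are needed to remove every $T$.

**Step 5: amplification.**

By Gaussian concentration, with high probability $X$ is within Frobenius distance $o(\sqrt k)$ of some $X'\in\mathcal A$. With high probability we also have $\|X\|_{\rm op}\le p$. Suppose $\alpha$ and $T$ satisfy (10), and let $\alpha'$ be the net point nearest to $\alpha$. Then

$$
\|(X'_T)^\top\alpha'\|\le\|X_T^\top\alpha\|+p^{-1}+o(\sqrt k)\le(1+\eta)\sqrt r\,|\alpha'_1|+\eta\sqrt k .
$$

So the rounded vectors remove every $T$ for the matrix $X'$. Hence $N_\gamma(S)\ge(1+\lambda')^{k/2}e^{-o(k)}$ for all $\gamma$ at once. Letting $\lambda'\uparrow\lambda_*$ here, and $\lambda\downarrow\lambda_*$ in Section C.1, proves the theorem. ∎

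## Appendix D. Proof of Theorem 5

Let feature $1$ be the dominant one. Write $y=\beta_1x_1+y'$ and $z=x_1^\top\hat y$. With high probability, $|z|\le\|x_1\|\le2\sqrt r$ and $\|y'\|\le2\sqrt{rk}$. Since $\beta_1\ge r$, the component of $x_1$ orthogonal to $y$ has norm at most $2\sqrt{k/r}$. Likewise $\|y\|/\|\beta\|\le|z|+2\sqrt{k/r}$. By (8), with high probability,

$$
w(S)=\|y\|^2/\|\beta\|^2+\chi^2_{k-1}\le z^2+2k .
$$

The vectors of Theorem 1 have the form $\alpha=\hat y+a$ with $a\perp y$. They satisfy $(x_1^\top\alpha)^2\ge z^2-8\sqrt k\,\|a\|$. If (3) holds for $T=\{1\}\cup J$, then for large $k$

$$
\sum_{j\in J}(x_j^\top\alpha)^2\le2k+8\sqrt k\,\|a\|\le\tfrac12(k-1)(5+\|a\|^2). \tag{16}
$$

Apply Lemma 2 with $\Pi=\hat y\hat y^\top$ and $\tau=5$. With high probability, a constant fraction of the noise features satisfy $\mathcal E$. If $c_0$ is small, they are numerous enough for Lemma 1 with $\varepsilon=1/2$. Their conditional second moment in direction $\alpha$ is at least $5+\|a\|^2$. So each $\alpha$ satisfies (16) for at most a fraction $e^{-c_{1/2}(k-1)}$ of their $(k-1)$-subsets $J$. All these subsets must be covered, which proves the theorem. ∎

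## Appendix E. Proof of Proposition 2

Convex duality gives

$$
c_M(s)=\max_\alpha\Big\{2y^\top\alpha-\|\alpha\|^2-\sum_js_j\phi(x_j^\top\alpha)\Big\},\qquad\phi(z)=\max_{|\theta|\le M}\Big\{2z\theta-\frac{\theta^2}\gamma\Big\}.
$$

The function $\phi$ is even, convex and strictly increasing in $|z|$, and $\phi(\sqrt{\cdot})$ is concave.

Consider one piece of a cover. By the minimax theorem, one vector $\alpha$ makes the dual objective at least $c_M(S)$ at all its $k$-sets $T$. Let $t=\hat y^\top\alpha$, which is positive because $c_M(S)>0$. Evaluating the dual for $S$ at $t\hat y$ and using concavity gives

$$
c_M(S)\ge2y^\top\alpha-t^2-k\,\phi\big(t\sqrt{w(S)/k}\big).
$$

Since $\|\alpha\|\ge t$, it follows that $\sum_{j\in T}\phi(x_j^\top\alpha)\le k\phi(t\sqrt{w(S)/k})$. Take $\tau$ and $\varepsilon$ from the proof of Theorem 3(b). Convexity and monotonicity of $\phi$ yield

$$
\frac1k\sum_{j\in T}|x_j^\top\alpha/t|\le\sqrt{w(S)/k}\le(1-\varepsilon)\sqrt\tau. \tag{17}
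$$

Let $V$ be the set of noise features with $x_j^\top\hat y\ge\sqrt\tau$. By Lemma 2 and the choice of $\tau$, we have $|V|\gg r$ with high probability. For such a feature and any $a\perp y$, the symmetry of $x_j^\top a$ gives

$$
\mathbb E\min\big\{|x_j^\top(\hat y+a)|,\ 2\sqrt\tau\big\}\ge\sqrt\tau .
$$

The VC argument of Lemma 1 shows that the corresponding empirical mean over $V$ is at least $(1-\varepsilon/2)\sqrt\tau$, simultaneously for all $a$. By Hoeffding's inequality, (17) holds for at most a fraction $e^{-\varepsilon^2k/8}$ of the $k$-subsets of $V$. The cover therefore has at least $e^{\varepsilon^2k/8}$ pieces. ∎

## References

Bandeira AS, El Alaoui A, Hopkins SB, Schramm T, Wein AS, Zadik I (2022) The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *Advances in Neural Information Processing Systems* 35.

Bertsimas D, King A, Mazumder R (2016) Best subset selection via a modern optimization lens. *Annals of Statistics* 44(2).

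Bertsimas D, Li ML (2018) Interpretable matrix completion: A discrete optimization approach. arXiv preprint.

Bertsimas D, Van Parys B (2020) Sparse high-dimensional regression: Exact scalable algorithms and phase transitions. *Annals of Statistics* 48(1).

Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities: A Nonasymptotic Theory of Independence* (Oxford University Press).

Dadush D, Tiwari S (2020) On the complexity of branching proofs. *Computational Complexity Conference*.

Dey SS, Dubey Y, Molinaro M (2023) Lower bounds on the size of general branch-and-bound trees. *Mathematical Programming* 198.

Donoho DL, Tanner J (2009) Counting faces of randomly projected polytopes when the projection radically lowers dimension. *Journal of the American Mathematical Society* 22(1).

Fletcher AK, Rangan S, Goyal VK (2009) Necessary and sufficient conditions for sparsity pattern recovery. *IEEE Transactions on Information Theory* 55(12).

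Frieze AM (1990) On the independence number of random graphs. *Discrete Mathematics* 81(2).

Gamarnik D, Zadik I (2022) Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Annals of Statistics* 50(2).

Hazimeh H, Mazumder R, Saab A (2022) Sparse regression at scale: Branch-and-bound rooted in first-order optimization. *Mathematical Programming* 196.

Hijazi H, Bonami P, Ouorou A (2014) An outer-inner approximation for separable mixed-integer nonlinear programs. *INFORMS Journal on Computing* 26(1).

Janson S, Oleszkiewicz K, Ruciński A (2004) Upper tails for subgraph counts in random graphs. *Israel Journal of Mathematics* 142.

Liu J, Lodi A, Shafiee S (2026) GPU-friendly and linearly convergent first-order methods for certifying optimal $k$-sparse GLMs. arXiv:2603.01306.

Pilanci M, Wainwright MJ, El Ghaoui L (2015) Sparse learning via Boolean relaxations. *Mathematical Programming* 151.

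Reeves G, Xu J, Zadik I (2019) The all-or-nothing phenomenon in sparse linear regression. *Conference on Learning Theory*.

Xu T, Fattahi S, Gómez A, Küçükyavuz S (2026) Coordinate optimality reformulation for mixed-integer convex programs with indicators. arXiv:2608.01385.
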